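# A Square-Root Law for Multitask Weighted Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of computing several functions on strings with a single set of transition matrices. In the vector-valued weighted automata of Rabusseau, Balle and Pineau, the tasks also share their initial vector, and $m$ unrelated tasks of rank $r$ need $mr$ states. We first show that far fewer states suffice when each task selects both its initial and its final vector. On strings of length at most $L=m^{o(1)}$, *any* $m$ tasks of rank $r$ can be computed exactly with $r\,m^{1/2+o(1)}$ states. Both the exponent $1/2$ and the condition on $L$ are optimal. We then show that, for fixed $L$, an automaton with the dimensions of $O(\sqrt m)$ tasks can compute $m$ unrelated tasks with arbitrarily small error, but cannot compute them exactly. To prove this, we extend the Ruzsa–Szemerédi induced matching theorem from edge colourings to matrices over any field.

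## 1 Introduction

Multitask learning often starts from the assumption that the functions $f_1,\dots,f_m$ to be learned have a small common representation. Such an assumption is informative only if unrelated functions fail to satisfy it. For any way of sharing parameters, one should therefore ask how many arbitrary tasks fit in a model of a given size. In this paper we study this question for *weighted finite automata* (WFA).

A WFA consists of an initial vector, transition matrices and a final vector. Rabusseau, Balle and Pineau [1] introduced *vector-valued WFAs* (vv-WFA), in which the tasks differ only in their final vectors, and they measure relatedness by the number of states saved. They also mention the dual model, in which the tasks differ only in their initial vectors. Both models miss a simple kind of relatedness: two tasks may follow the same dynamics while starting and stopping in different ways. This suggests sharing the transitions and nothing else. Does a small shared automaton still indicate that the tasks are related?

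We show that it does not. We formalize the model with *matrix-valued WFAs*, and prove that on strings of moderate length an automaton with the dimensions of $N$ tasks can compute any $N^{2-o(1)}$ tasks without error (Theorem 2). For fixed length and arbitrarily small error, it can compute $\Omega(N^2)$ tasks. We then prove that it can compute only $o(N^2)$ unrelated tasks exactly, whatever cancellations its weights produce (Theorem 3). This follows from a linear-algebraic Ruzsa–Szemerédi theorem (Theorem 4), which is our main technical contribution. Finally, we show that the square-root law fails as soon as the length is a power of $m$ (Theorem 5), and we identify what tasks must have in common to share transitions on all strings (Theorem 6).

**Related work.** Matrix-valued functions computed by WFAs are classical [2], and their minimal number of states is the rank of a Hankel matrix. In our problem only some entries of the function are prescribed, so this characterization does not apply. Zhao [3] studies probabilistic automata with several initial distributions and one final vector. Storing many models in one network was proposed in [4], and square-root width bounds are known for neural networks computing sparse Boolean features [5].

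Our construction adapts two known devices. The exact version uses Behrend's spheres [6], as in the graphs of [7, 8]. The approximate version uses quadratic weights, as in the degenerations of iterated matrix multiplication to diagonal tensors [9, 10, 11]. The $o(N^2)$ bounds that we know of concern combinatorial objects: induced matchings [7], diagonal tensors obtained from matrix multiplication by zeroing out variables [12], and placement delivery arrays in coded caching [13]. Theorem 4 strengthens all three. We are not aware of earlier bounds on the cost of sharing only the transitions of arbitrary WFAs.

## 2 Preliminaries

We first fix notation and recall the results that we use. Let $\Sigma$ be a finite alphabet, let $|x|$ be the length of $x\in\Sigma^*$, and let $[k]=\{1,\dots,k\}$. A *matrix unit* is a matrix, or a tuple of matrices, with one entry equal to $1$ and all others equal to $0$.

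**Weighted finite automata.** A WFA $A=(\boldsymbol\alpha,\{\mathbf A^\sigma\}_{\sigma\in\Sigma},\boldsymbol\omega)$ with $n$ states has $\boldsymbol\alpha,\boldsymbol\omega\in\mathbb R^n$ and $\mathbf A^\sigma\in\mathbb R^{n\times n}$. It computes $f(x)=\boldsymbol\alpha^\top\mathbf A^x\boldsymbol\omega$, where $\mathbf A^{x_1\cdots x_k}=\mathbf A^{x_1}\cdots\mathbf A^{x_k}$. The *rank* of $f$ is the least number of states needed to compute it, and equals the rank of the Hankel matrix $(f(uv))_{u,v}$ [2]. A vv-WFA has one final vector per task. Its least number of states is the dimension of the span of the functions $u\mapsto f_i(uv)$ [1, Theorem 3].

A *polynomial* $Q$ is a finite linear combination of strings, and its degree is the largest length of these strings. Polynomials are multiplied by concatenation. We define $\mathbf A(Q)$ and $f(Q)$ by linearity.

**Irreducible factors.** A family of square matrices is *irreducible* if it has no common invariant subspace other than zero and the whole space. In a suitable basis, the transition matrices of a WFA are block upper triangular with irreducible families on the diagonal. By the Jordan–Hölder theorem, these *irreducible factors* are unique up to order and similarity. The minimal WFA of $f$ is unique up to a change of basis. It is obtained from any WFA $A$ computing $f$ by restricting to an invariant subspace and then taking a quotient [2, Chapter 2]. Its irreducible factors are therefore among those of $A$.

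**Regular pairs.** Let $\Gamma\subseteq[N]\times[N]$ be a bipartite graph. For nonempty $C,D\subseteq[N]$, let $\theta=|\Gamma\cap(C\times D)|/(|C||D|)$ be the density of the pair $(C,D)$. The pair is *$\delta$-regular* if

$$\big|\mathbb E_{p\in C,\,q\in D}\,[(1_\Gamma(p,q)-\theta)\,g(p)\,g'(q)]\big|\le\delta \tag{1}$$

for all $g:C\to\{0,1\}$ and $g':D\to\{0,1\}$. We use the following standard form of Szemerédi's regularity lemma.

**Theorem 1.** [14] *For every $\delta>0$ there is $K$ with the following property. For every $N$ and every $\Gamma\subseteq[N]\times[N]$, each side can be partitioned into at most $K$ classes so that the pairs of classes that are not $\delta$-regular satisfy $\sum|C||D|\le\delta N^2$.*

## 3 Matrix-Valued WFAs for Multitask Learning

In this section we define the model and give an algorithm that places arbitrary tasks in it.

**Matrix-valued WFA.** The automaton offers several initial and final vectors, and each task picks one of each.

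**Definition 1.** *A* matrix-valued WFA *(mv-WFA) with $n$ states is a tuple $A=(\boldsymbol\Lambda,\{\mathbf A^\sigma\}_{\sigma\in\Sigma},\boldsymbol\Omega)$ with $\boldsymbol\Lambda\in\mathbb R^{n\times n_I}$, $\mathbf A^\sigma\in\mathbb R^{n\times n}$ and $\boldsymbol\Omega\in\mathbb R^{n\times n_F}$. It computes $F_A(x)=\boldsymbol\Lambda^\top\mathbf A^x\boldsymbol\Omega$. It* hosts *$f_1,\dots,f_m$ up to length $L$ with error $\varepsilon$ if there are indices $p_i,q_i$ and scalars $c_i$ such that*

$$|f_i(x)-c_i\,F_A(x)_{p_i,q_i}|\le\varepsilon\qquad\text{for all } i\in[m]\text{ and }|x|\le L.$$

When no error is mentioned, it is zero. The case $n_I=1$ is the vv-WFA, and the case $n_F=1$ is its dual. For probability distributions, $c_i$ is a normalizing constant. We measure a host in units of one task.

**Definition 2.** *Let $r\ge1$ be the largest rank of $f_1,\dots,f_m$. The* size *of a host is $\max(n/r,\,n_I,\,n_F)$. We write $N_L$ for the least size of a host up to length $L$, and $\underline N_L$ for the least size at which every error $\varepsilon>0$ can be achieved.*

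The direct sum of the tasks has size $m$, so $\underline N_L\le N_L\le m$.

**Example 1.** *Let $\Sigma=[k]\times[k]$, and let $f_{pq}(x)$ count the occurrences of $(p,q)$ in $x$. These are $m=k^2$ tasks of rank $2$, and a vv-WFA needs $k^2+1$ states for them. With $\mathbf E_{pq}$ the $k\times k$ matrix units, the mv-WFA*

$$\boldsymbol\Lambda=\begin{pmatrix}\mathbf I\\ \mathbf 0\end{pmatrix},\qquad \mathbf A^{(p,q)}=\begin{pmatrix}\mathbf I&\mathbf E_{pq}\\ \mathbf 0&\mathbf I\end{pmatrix},\qquad \boldsymbol\Omega=\begin{pmatrix}\mathbf 0\\ \mathbf I\end{pmatrix}$$

*has $2k$ states and satisfies $F_A(x)_{p,q}=f_{pq}(x)$.*

**The square-root law.** In Example 1 each task occupies an edge, and there are quadratically many edges. A general task occupies a path. A computation may then leave this path along the edges of other tasks and come back to it, which corrupts the output. The next theorem shows that such interference can be avoided at little cost. Let

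$$\Phi(m,h)=\sqrt m\,\exp\!\big(16\sqrt{\ln m\,\ln h}\,\big).$$

**Theorem 2** (Square-root law). *For any $m$ functions of finite rank over any alphabet, and any $L\ge1$,*

$$N_L\le\Phi(m,L+1)\qquad\text{and}\qquad \underline N_L\le 6(L+1)^{3/2}\sqrt m .$$

*In particular, $r\,m^{1/2+o(1)}$ states suffice for exact computation when $L=m^{o(1)}$.*

The proofs of this and the following results are in the supplementary material.

**Building the host.** We call WFAs $B_i=(\boldsymbol\beta_i,\{\mathbf B_i^\sigma\},\boldsymbol\gamma_i)$ *$(h,s)$-aligned* if their states are divided into $h$ blocks of size $s$, every $\mathbf B_i^\sigma$ is block upper triangular, and the diagonal blocks $\mathbf B_i^\sigma[t,t]$ do not depend on $i$. Unrolling arbitrary WFAs for $L$ steps makes them aligned, with zero diagonal blocks. Algorithm 1 lays aligned WFAs along lines of an integer grid. Two tasks use the same states wherever their lines meet.

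---

**Algorithm 1** Superposition of aligned WFAs

**Input:** $(h,s)$-aligned WFAs $B_1,\dots,B_m$, distinct pairs $(a_i,b_i)\in\mathbb Z^d\times\mathbb Z^d$, and $\eta\in(0,1]$.

**Output:** An mv-WFA $A$, and $(p_i,q_i,c_i)$ for each task.

1. Let line $i$ consist of the nodes $v_i(t)=(t,\,a_i+tb_i)$ for $0\le t\le h+1$. Call $t$ the *layer* of the node.
2. Create an initial vector for each node in layer $0$, a block of $s$ states for each node in layers $1,\dots,h$, and a final vector for each node in layer $h+1$. Set all weights to zero.
3. For each $i$, let $w_i=\eta^{\|b_i\|^2}$. For all $\sigma$ and $1\le t\le t'\le h$, set
$$\mathbf A^\sigma[v_i(t),v_i(t')]=w_i^{\,t'-t}\,\mathbf B_i^\sigma[t,t'],$$
$$\boldsymbol\Lambda[v_i(t),v_i(0)]=w_i^{\,t}\boldsymbol\beta_i[t],\qquad \boldsymbol\Omega[v_i(t),v_i(h+1)]=w_i^{\,h+1-t}\boldsymbol\gamma_i[t].$$
4. **Return** $A$, with $p_i=v_i(0)$, $q_i=v_i(h+1)$ and $c_i=w_i^{-(h+1)}$.

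---

The assignments in step 3 do not conflict, because two distinct nodes lie on at most one line and the diagonal blocks are common to all tasks.

**Proposition 1.** *For every $i$ and $x$, the value $c_iF_A(x)_{p_i,q_i}$ is a polynomial in $\eta$ with constant term $\boldsymbol\beta_i^\top\mathbf B_i^x\boldsymbol\gamma_i$. If all the $b_i$ have the same Euclidean norm, this polynomial is constant.*

With equal norms we can take $\eta=1$. The exact host then only copies weights of the tasks, so it preserves nonnegativity and creates no large entries. The approximate host needs $\eta\to0$, and its scalars $c_i$ are unbounded.

## 4 Theoretical Analysis

**Unrelated tasks.** Our lower bounds apply to tasks whose transitions satisfy no linear relation on short strings.

**Definition 3.** *Let $f_1,\dots,f_m$ have rank $r$, with minimal WFAs $(\boldsymbol\alpha_i,\{\mathbf A_i^\sigma\},\boldsymbol\omega_i)$, and let $\ell\ge1$. The tasks are* $\ell$-separated *if the tuples $(\mathbf A_1^x,\dots,\mathbf A_m^x)$ with $|x|\le\ell$ span $(\mathbb R^{r\times r})^m$.*

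For instance, the indicator functions of $\sigma_1^*,\dots,\sigma_m^*$ for $m$ distinct letters are $1$-separated. Separation is also the typical case.

**Proposition 2.** *(a) If $|\Sigma|\ge2$ and $m\le|\Sigma|^r/(2r)$, then for Lebesgue-almost all weights, $m$ WFAs with $r$ states compute $2r$-separated tasks of rank $r$.*

*(b) Let the tasks be $\ell$-separated and let $L\ge3\ell$. Every host up to length $L$ with sufficiently small error has $n\ge r\sqrt m$ states. If $n_I=1$ or $n_F=1$, it has $n\ge mr$ states.*

Separated tasks are thus independent in the sense of [1], and the exponent $1/2$ in Theorem 2 cannot be lowered.

**The cost of exactness.** For separated tasks and fixed $L\ge3\ell$ we now have $\underline N_L=\Theta(\sqrt m)$. Since weights may be negative, one might hope to cancel the remaining interference at the cost of a constant factor. This is impossible.

**Theorem 3.** *There is a function $g$ with $g(m)\to\infty$, independent of $\Sigma$, $r$, $\ell$ and $L$, such that any $m$ tasks that are $\ell$-separated satisfy $N_L\ge g(m)\sqrt m$ for all $L\ge2\ell$.*

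The pairs $(p_i,q_i)$ form a bipartite graph. Each edge carries a matrix of forward vectors and a matrix of backward vectors, and exactness forces many products of these matrices to vanish. We show that the graph must then be sparse.

**Theorem 4** (Linear Ruzsa–Szemerédi theorem). *For every $\varepsilon>0$ there is $N_0$ such that the following holds for all $N\ge N_0$, all $r\ge1$, all $n\le rN$ and every field $\mathbb F$. Let $\Gamma\subseteq[N]\times[N]$, and for $e\in\Gamma$ let $\mathbf P_e\in\mathbb F^{r\times n}$ and $\mathbf S_e\in\mathbb F^{n\times r}$ satisfy $\mathbf P_e\mathbf S_e=\mathbf I$. Suppose that*

$$\mathbf P_{(p,q')}\,\mathbf S_{(p',q)}=\mathbf 0$$

*whenever $(p,q')$ and $(p',q)$ are distinct edges and $(p,q)\in\Gamma$. Then $|\Gamma|\le\varepsilon N^2$.*

Three special cases relate this theorem to earlier work. First, suppose that $\Gamma$ is partitioned into $N$ induced matchings. Take $r=1$, and let $\mathbf S_e=\mathbf P_e^\top$ be the coordinate vector indexed by the matching that contains $e$. This recovers the induced matching theorem [7]. Its usual proof deletes the edges whose colour is rare in a class of the regular partition. Vectors in general position have no colours to count, so we use a step of a Harder–Narasimhan filtration [15] instead.

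Second, suppose that $N\times N$ matrices satisfy $(\mathbf X_j\mathbf Y_k)_{p_i,q_i}=1_{i=j=k}$ for all $i,j,k\in[m]$. Applying the theorem to row $p_j$ of $\mathbf X_j$ and column $q_k$ of $\mathbf Y_k$ gives $m=o(N^2)$. The subquadratic bound of [12, Theorem 25] covers the case where all $\mathbf X_j$ and $\mathbf Y_k$ are matrix units. Here they are arbitrary.

Third, consider coded caching in which each user caches the same packet positions of every file and the users request different files. Let $(p,q)\in\Gamma$ when user $q$ lacks position $p$. Let $\mathbf P_{(p,q)}$ and $\mathbf S_{(p,q)}$ be the encoding and decoding vectors of packet $p$ of that user's file. The theorem excludes constant rate with a number of packets proportional to the number of users, for any fixed cache fraction below one. This extends [13, Theorem III.3] from placement delivery arrays to all linear delivery schemes.

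**The cost of long strings.** The next bound counts only states, so it holds for any number of initial and final vectors. It is proved by a dimension growth argument in the spirit of linear Kneser theorems [16].

**Theorem 5.** *Let the tasks be $\ell$-separated, let $L\ge3\ell$, and put $k=\lfloor L/\ell\rfloor-2$. If an mv-WFA with $n$ states hosts them up to length $L$, then $n^2\ge kr(mr-n)$. In particular,*

$$n\ge\tfrac r2\min\big(m,\sqrt{km}\big).$$

**Strings of unbounded length.** When all lengths are allowed, a small host does reveal something about the tasks. Let $\kappa$ be the total dimension of the irreducible factors of their minimal WFAs, with each similarity class counted once.

**Theorem 6.** *Let $f_1,\dots,f_m$ have rank at most $r<m$, and let $n_\infty$ be the least number of states of an mv-WFA hosting them on all of $\Sigma^*$. Then*

$$\kappa\le n_\infty\le\kappa\,\Phi(m,r+1).$$

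For $r=m^{o(1)}$, the irreducible factors thus determine $n_\infty$ up to a factor $m^{1/2+o(1)}$, however they are connected within each task. This factor is best possible. Separated tasks are irreducible and pairwise non-similar, so they have $n_\infty=\kappa=mr$. The tasks of Example 1 have $\kappa=1$ and $n_\infty\ge\sqrt m$, since they are $m$ linearly independent linear functions of $\mathbf A^x$.

## 5 Comparison with Vector-Valued WFAs

We now combine the bounds for tasks drawn at random.

**Corollary 7.** *Fix an alphabet with at least two letters. Let $m\to\infty$, let $r=m^{o(1)}$ satisfy $m\le|\Sigma|^r/(2r)$, and let $L\ge6r$. Draw the weights of $m$ WFAs with $r$ states from a distribution with a density. Almost surely, a vv-WFA hosting them up to length $L$ needs $mr$ states, whereas*

$$N_L=m^{1/2+o(1)}\quad\text{if and only if}\quad L=m^{o(1)}.$$

*In all cases $N_L/\sqrt m\to\infty$.*

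The corollary applies, for example, to a binary alphabet with $r=\lceil2\log_2m\rceil$. Table 1 lists the bounds for $1$-separated tasks, whose alphabet necessarily grows with $m$.

Table 1: Least size of a host for $m$ tasks that are $1$-separated.

| Model | Length | Size |
|---|---|---|
| vv-WFA or its dual | $L\ge3$ | $m$ |
| mv-WFA, arbitrarily small error | fixed $L\ge3$ | $\Theta(\sqrt m)$ |
| mv-WFA, exact | fixed $L\ge3$ | $\omega(\sqrt m)$, and at most $\sqrt m\,e^{O(\sqrt{\ln m})}$ |
| mv-WFA, exact | $L=\lceil m^\gamma\rceil$, $0<\gamma\le1$ | $\Omega(m^{(1+\gamma)/2})$, and at most $m^{1/2+16\sqrt\gamma+o(1)}$ |
| mv-WFA, exact | unbounded | $m$ |

## 6 Conclusion

We studied multitask WFAs that share only their transitions. A vv-WFA of size $N$ has room for $N$ unrelated tasks. On strings of length $N^{o(1)}$, an mv-WFA of the same size has room for $N^{2-o(1)}$, so below that number the sharing assumption places no constraint between the tasks. Exact computation of $\Omega(N^2)$ unrelated tasks is impossible.

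These results are asymptotic, and they concern representation rather than estimation from data. We have not determined the optimal growth of $g$ in Theorem 3. That theorem also counts initial and final vectors, and we do not know whether $O(r\sqrt m)$ states suffice for fixed $L$ when their number is unrestricted.

---

# A Square-Root Law for Multitask Weighted Automata (Supplementary Material)

## 1 Proofs

### 1.1 Proof of Proposition 1

Expand $F_A(x)_{p_i,q_i}$ by blocks, as a sum over sequences of nodes $p_i,u_0,\dots,u_{|x|},q_i$. In a nonzero term, each step either stays at a node or jumps to a later layer along one of the lines. Suppose that the $j$th jump advances by $\tau_j\ge1$ layers along a line of direction $b^{(j)}$. Comparing the two endpoints gives

$$\sum_j\tau_j=h+1\qquad\text{and}\qquad\sum_j\tau_jb^{(j)}=(h+1)b_i .$$

After multiplication by $c_i$, the term is a constant times $\eta^E$, where

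$$E=\sum_j\tau_j\|b^{(j)}\|^2-(h+1)\|b_i\|^2=\sum_j\tau_j\|b^{(j)}-b_i\|^2 .$$

By the second expression, $E$ is a nonnegative integer that vanishes exactly when every jump has direction $b_i$. The sequence starts on line $i$, so this happens exactly when it stays on line $i$. The terms with $E=0$ are therefore those of the block expansion of $\boldsymbol\beta_i^\top\mathbf B_i^x\boldsymbol\gamma_i$. If all directions have the same norm, the first expression shows that $E=0$ for every nonzero term. ∎

### 1.2 Proof of Theorem 2

We first choose the lines.

**Lemma 1.** *Let $2\le h\le m$.*

*(a) There are $m$ distinct pairs $(a_i,b_i)$, with all $\|b_i\|$ equal, for which every layer has at most $\Phi(m,h)/h$ nodes.*

*(b) There are $m$ distinct pairs for which every layer has at most $6\sqrt{hm}$ nodes.*

*Proof.* (a) Let $z=\sqrt{\ln m/\ln h}\ge1$ and $d=1+\lceil z\rceil$, so that $2\le d\le3z$. Let $k=\lceil(dm)^{1/(2d-2)}\rceil$, and consider all $a,b\in\{0,\dots,k-1\}^d$. The quantity $\|b\|^2$ takes at most $dk^2$ values, so some value is shared by at least $k^{2d-2}/d\ge m$ pairs. Keep $m$ of these pairs.

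For fixed $t\le h+1$, each coordinate of $a+tb$ takes at most $(h+2)k$ values. We have $k\le2(dm)^{1/(2d-2)}$, $\;2h+4\le h^3$ and $hd\le h^{2d}$. Hence $h$ times the number of nodes in a layer is at most

$$h(2h+4)^d(dm)^{\frac d{2d-2}}\le h^{5d}\,m^{\frac12+\frac1{2d-2}}\le\sqrt m\,\exp\Big(15z\ln h+\frac{\ln m}{2z}\Big)\le\Phi(m,h).$$

(b) Take $d=1$ and $k=\lceil\sqrt{m/h}\rceil\le2\sqrt{m/h}$. There are $hk^2\ge m$ pairs with $0\le a<hk$ and $0\le b<k$. They all satisfy $0\le a+tb<3hk$, and $3hk\le6\sqrt{hm}$. ∎

Now let $h=L+1$. If $m<h$, both bounds of the theorem are at least $m$, and the direct sum suffices. Otherwise, pad the minimal WFA $(\boldsymbol\alpha_i,\{\mathbf A_i^\sigma\},\boldsymbol\omega_i)$ of each task to $r$ states. Unroll it by setting

$$\boldsymbol\beta_i[1]=\boldsymbol\alpha_i,\qquad \mathbf B_i^\sigma[t,t+1]=\mathbf A_i^\sigma\ \ (t<h),\qquad \boldsymbol\gamma_i[t]=\boldsymbol\omega_i\ \ (t\le h),$$

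with all other blocks zero. These WFAs are $(h,r)$-aligned and agree with the tasks up to length $L$.

If every layer has at most $W$ nodes, Algorithm 1 returns an mv-WFA with $n\le rhW$ and $n_I,n_F\le W$. Its size is at most $hW$. By Proposition 1, the lines of Lemma 1(a) give an exact host. The lines of Lemma 1(b) give an error that tends to zero with $\eta$, because there are finitely many strings of length at most $L$. ∎

### 1.3 Proof of Proposition 2

(a) Call a word of length $r$ *primitive* if its $r$ rotations are distinct. Every other word of length $r$ is a power of a shorter word. The number of these is $0$ for $r=1$, is $|\Sigma|$ for $r\in\{2,3\}$, and is less than $2|\Sigma|^{r/2}$ for $r\ge4$. In each case it is at most $|\Sigma|^r/2$. Hence there are $m$ primitive words, no two of which are rotations of each other.

Let the transitions of automaton $i$ form a directed cycle with unit weights, labelled by the $i$th of these words. For $0\le j<r$, consider the string $x$ of length $r+j$ read from a given state of a given cycle. Its first $r$ letters cannot be read from any other state of any cycle. Thus $(\mathbf A_1^x,\dots,\mathbf A_m^x)$ is a matrix unit, and every matrix unit arises in this way.

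The spanning condition with $\ell=2r$ therefore holds for one choice of weights. It is witnessed by a nonzero minor, which is a polynomial in the weights, so it holds for almost all weights. Almost all weights also have $\boldsymbol\alpha_i,\boldsymbol\omega_i\neq\mathbf 0$. The vectors $\boldsymbol\alpha_i^\top\mathbf A_i^u$ then span $\mathbb R^r$, as do the vectors $\mathbf A_i^v\boldsymbol\omega_i$, so $f_i$ has rank $r$.

(b) We first introduce polynomials that are also used in Sections 1.5 and 1.6. By separation, for $i\in[m]$ and $a,b\in[r]$ there are polynomials $P_{i,a}$ and $S_{i,b}$ of degree at most $\ell$ that evaluate to the zero matrix in every task other than $i$, and satisfy

$$\boldsymbol\alpha_i^\top\mathbf A_i(P_{i,a})=\mathbf e_a^\top,\qquad \mathbf A_i(S_{i,b})\,\boldsymbol\omega_i=\mathbf e_b .$$

Here $\mathbf e_a$ is the $a$th coordinate vector. For every polynomial $Q$ we then have

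$$f_i(P_{j,a}\,Q\,S_{k,b})=1_{i=j=k}\;\mathbf A_i(Q)_{a,b}. \tag{2}$$

Write $\hat f_i=c_iF_A(\cdot)_{p_i,q_i}$. By (2) and separation, the $mr^2$ functions $x\mapsto f_i(P_{i,a}\,x\,S_{i,b})$ are linearly independent on $\{x:|x|\le\ell\}$. If the error is small enough, they remain independent when $f_i$ is replaced by $\hat f_i$. They are then linear functions of $\mathbf A^x$, so $n^2\ge mr^2$.

If $n_I=1$, consider the $mr\times mr$ matrix with entry $\hat f_k(P_{j,a}S_{k,b})$ in row $(j,a)$ and column $(k,b)$. By (2) it is close to the identity, hence invertible. Its entries are the products of the rows $\boldsymbol\Lambda^\top\mathbf A(P_{j,a})$ with the columns $c_k\mathbf A(S_{k,b})\boldsymbol\Omega_{:,q_k}$, so $n\ge mr$. If $n_F=1$, the same argument applies to the entries $\hat f_j(P_{j,a}S_{k,b})$. ∎

### 1.4 Proof of Theorem 4

We may assume $\varepsilon<1$, and it suffices to prove $|\Gamma|\le5\varepsilon N^2$ for large $N$.

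For a space $U$ of row vectors and a space $V$ of column vectors in $\mathbb F^n$, let $\operatorname{rk}(U,V)$ be the rank of the bilinear form $(u,v)\mapsto uv$ on $U\times V$. This rank is subadditive in each argument. We also use the fact that restricting one argument of a bilinear form to a subspace of codimension $c$ lowers its rank by at most $c$.

Let $U_p$ be the span of the rows of all the matrices $\mathbf P_{(p,q')}$, and let $V_q$ be the span of the columns of all the matrices $\mathbf S_{(p',q)}$. If $(p,q)\in\Gamma$, the only nonzero product $\mathbf P_{(p,q')}\mathbf S_{(p',q)}$ is the one with $p'=p$ and $q'=q$. Hence

$$\operatorname{rk}(U_p,V_q)=r\qquad\text{for all }(p,q)\in\Gamma. \tag{3}$$

**Step 1: partitioning the graph.** Choose $k$ with $(1-\varepsilon)^k\le1/8$, and let $\delta=\varepsilon^{k^2}/(5k^2)$. Theorem 1 gives partitions into at most $K$ classes, where $K$ depends only on $\varepsilon$. Call a pair of classes *good* if it is $\delta$-regular and has density at least $\varepsilon$. Let $\Gamma'$ be the set of edges that lie in good pairs. Then

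$$|\Gamma\setminus\Gamma'|\le(\delta+\varepsilon)N^2\le2\varepsilon N^2. \tag{4}$$

**Step 2: trimming the subspaces.** For each left class $C$, choose a subspace $U_C$ of row vectors maximizing

$$\phi(U)=\mathbb E_{p\in C}\dim(U_p\cap U)-\varepsilon\dim U .$$

The maximum exists because $\phi$ takes finitely many values. For $p\in C$, put $U_p'=U_p\cap U_C$.

The inequality $\phi(U_C)\ge\phi(\mathbb F^n)$ gives $\mathbb E_{p\in C}\dim(U_p/U_p')\le\varepsilon n$. Summing over the classes, we get

$$\sum_p\dim(U_p/U_p')\le\varepsilon nN\le\varepsilon rN^2. \tag{5}$$

For $U\subseteq U_C$ we have $U_p\cap U=U_p'\cap U$, so the inequality $\phi(U_C)\ge\phi(U)$ gives

$$\mathbb E_{p\in C}\big[\dim(U+U_p')-\dim U\big]\ge\varepsilon\dim(U_C/U). \tag{6}$$

Thus adding a random $U_p'$ to any subspace of $U_C$ multiplies its codimension by at most $1-\varepsilon$ in expectation. Define $V_D$ and $V_q'$ for the right classes in the same way. They satisfy the analogues of (5) and (6).

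**Step 3: good pairs are almost orthogonal.** We claim that

$$\operatorname{rk}(U_C,V_D)\le2k^2r\qquad\text{for every good pair }(C,D). \tag{7}$$

Let $\rho=\operatorname{rk}(U_C,V_D)$, and assume $\rho>0$. Let $U^0\subseteq U_C$ and $V^0\subseteq V_D$ be the two kernels of the form on $U_C\times V_D$. Both have codimension $\rho$.

Draw $p_1,\dots,p_k\in C$ and $q_1,\dots,q_k\in D$ uniformly and independently. By $k$ applications of (6), the expected codimension of $U^0+\sum_aU_{p_a}'$ in $U_C$ is at most $(1-\varepsilon)^k\rho\le\rho/8$. Let $X$ be the event that this codimension is at most $\rho/4$. Markov's inequality gives $\Pr[X]\ge1/2$. The corresponding event $Y$ for $V^0+\sum_bV_{q_b}'$ also has probability at least $1/2$, and it is independent of $X$.

Let $\theta\ge\varepsilon$ be the density of $(C,D)$, and consider

$$Z=\mathbb E\Big[1_X\,1_Y\prod_{a,b\in[k]}1_\Gamma(p_a,q_b)\Big].$$

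Replace the $k^2$ factors $1_\Gamma(p_a,q_b)$ by $\theta$, one at a time. When replacing the factor $(a,b)$, fix all variables except $p_a$ and $q_b$. No other factor depends on both of them, because $X$ depends only on $p_1,\dots,p_k$ and $Y$ only on $q_1,\dots,q_k$. The product of the other factors is therefore a constant in $[0,1]$ times $g(p_a)g'(q_b)$, for some $\{0,1\}$-valued functions $g$ and $g'$. By (1), each replacement changes the expectation by at most $\delta$. Hence

$$Z\ge\theta^{k^2}/4-k^2\delta>0 .$$

So there is an outcome in which $X$ and $Y$ hold and every $(p_a,q_b)$ is an edge. For this outcome, (3) gives

$$\frac\rho2\le\operatorname{rk}\Big(U^0+\sum_aU_{p_a}',\;V^0+\sum_bV_{q_b}'\Big)\le\sum_{a,b}\operatorname{rk}(U_{p_a}',V_{q_b}')\le k^2r .$$

This proves (7).

**Step 4: counting the edges.** On the external direct sums $\bigoplus_pU_p$ and $\bigoplus_qV_q$, define the bilinear form

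$$M\big((u_p)_p,(v_q)_q\big)=\sum_{(p,q)\in\Gamma'}u_pv_q .$$

For each $e=(p,q)\in\Gamma'$, place the rows of $\mathbf P_e$ in the summand $U_p$ and the columns of $\mathbf S_e$ in the summand $V_q$. By the hypothesis of the theorem, the matrix of $M$ on these vectors is the identity. Thus $\operatorname{rank}M\ge r|\Gamma'|$.

Let $M'$ be the restriction of $M$ to $\bigoplus_pU_p'\times\bigoplus_qV_q'$. By (5) and its analogue,

$$\operatorname{rank}M'\ge r|\Gamma'|-2\varepsilon rN^2 .$$

Now let $p\in C$. If a vector of $U_p'$ annihilates $V_D$ for every good pair $(C,D)$, it lies in the left kernel of $M'$. By (7), these vectors form a subspace of codimension at most $2k^2rK$ in $U_p'$. Summing over $p$ gives $\operatorname{rank}M'\le2k^2rKN$.

Comparing the two bounds, dividing by $r$ and using (4), we obtain

$$|\Gamma|\le4\varepsilon N^2+2k^2KN .$$

This is at most $5\varepsilon N^2$ once $N\ge2k^2K/\varepsilon$, a threshold that depends only on $\varepsilon$. ∎

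### 1.5 Proof of Theorem 3

Take a host of size $N_L$ and let $N=\lceil N_L\rceil$. Then $n\le rN$, and each $e_i=(p_i,q_i)$ lies in $[N]\times[N]$. By (2), $f_j(P_{i,1}S_{i,1})=1_{i=j}$. It follows that every $c_i$ is nonzero and that the pairs $e_i$ are distinct. Let $\Gamma=\{e_1,\dots,e_m\}$. In particular, $N\ge\sqrt m$.

Let $\mathbf P_{e_j}$ have rows $c_j\boldsymbol\Lambda_{:,p_j}^\top\mathbf A(P_{j,a})$ for $a\in[r]$. Let $\mathbf S_{e_k}$ have columns $\mathbf A(S_{k,b})\boldsymbol\Omega_{:,q_k}$ for $b\in[r]$. Suppose that $(p_j,q_k)$ is an edge $e_i$. Since $L\ge2\ell$, equation (2) gives

$$(\mathbf P_{e_j}\mathbf S_{e_k})_{a,b}=\frac{c_j}{c_i}\,f_i(P_{j,a}S_{k,b})=1_{i=j=k}\,1_{a=b}.$$

If $j=k$, then $i=j$ and the product is $\mathbf I$. If $j\ne k$, the product is $\mathbf 0$. So Theorem 4 applies. For every $\varepsilon>0$ it gives $N\ge\sqrt{m/\varepsilon}$ as soon as $m\ge N_0(\varepsilon)^2$. Since $N_L>N-1$ and $N_0$ depends only on $\varepsilon$, the ratio $N_L/\sqrt m$ tends to infinity uniformly in all other parameters. ∎

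### 1.6 Proof of Theorem 5

For a polynomial $Q$, write $\pi(Q)=(\mathbf A_1(Q),\dots,\mathbf A_m(Q))$. For $0\le t\le k$, let

$$\mathcal A_t=\{\mathbf A(Q):\deg Q\le t\ell\}\subseteq\mathbb R^{n\times n}.$$

If $\deg Q\le k\ell$, then $P_{i,a}QS_{i,b}$ has degree at most $L$. By (2), $\mathbf A(Q)=\mathbf 0$ then implies $\pi(Q)=0$. Hence $\mathbf A(Q)\mapsto\pi(Q)$ is a well-defined linear map $\bar\pi$ on $\mathcal A_k$. By separation, it maps $\mathcal A_t$ onto $(\mathbb R^{r\times r})^m$ for every $t\ge1$.

We next find a polynomial $G$ of degree at most $\ell$ such that

$$\mathbf A(G)\text{ is invertible}\qquad\text{and}\qquad\sum_i\operatorname{rank}\mathbf A_i(G)\le n. \tag{8}$$

Choose a basis $(Q_j)$ of the polynomials of degree at most $\ell$ such that each $\pi(Q_j)$ is either zero or a matrix unit. The function $y\mapsto\det\sum_jy_j\mathbf A(Q_j)$ is a homogeneous polynomial of degree $n$. It is nonzero, because the empty string gives the identity matrix.

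Pick a monomial with a nonzero coefficient, and set to zero all variables that do not occur in it. At most $n$ variables remain, and the restricted determinant is still a nonzero polynomial. Choose a point $y$ where it does not vanish, and let $G=\sum_jy_jQ_j$. Then $\pi(G)$ is a combination of at most $n$ matrix units, which proves (8).

For $0\le t<k$, the space $\mathcal A_t\,\mathbf A(G)$ is contained in $\mathcal A_{t+1}$ and has the same dimension as $\mathcal A_t$. Its image under $\bar\pi$ lies in $\prod_i\mathbb R^{r\times r}\mathbf A_i(G)$, which has dimension at most $rn$ by (8). The image of $\mathcal A_{t+1}$ has dimension $mr^2$. Therefore

$$\dim\mathcal A_{t+1}-\dim\mathcal A_t\ge mr^2-rn .$$

Summing over $t$ gives $n^2\ge kr(mr-n)$. If $n<mr/2$, this yields $n^2\ge kmr^2/2$, and the second claim follows. ∎

### 1.7 Proof of Theorem 6

For any host, the WFA $(c_i\boldsymbol\Lambda_{:,p_i},\{\mathbf A^\sigma\},\boldsymbol\Omega_{:,q_i})$ computes $f_i$. Every irreducible factor of every task is therefore an irreducible factor of $\{\mathbf A^\sigma\}$. Hence $n_\infty\ge\kappa$.

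For the upper bound, let $\{\mathbf D^\sigma\}$ be the direct sum of one representative of each irreducible factor of the tasks. It has dimension $\kappa$. Put the minimal WFA of each task in block upper triangular form, with each diagonal block equal to one of these representatives. There are at most $r$ blocks.

Enlarge each diagonal block to $\{\mathbf D^\sigma\}$ by adding the missing summands. Then append further copies of $\{\mathbf D^\sigma\}$ until there are $h=r+1$ blocks. Give the new states zero initial and final weights, and no transitions to or from the old states. The functions are unchanged, and the WFAs are now $(h,\kappa)$-aligned.

Since $2\le h\le m$, we can run Algorithm 1 with the lines of Lemma 1(a). The result has at most $\kappa\,\Phi(m,h)$ states. By Proposition 1 it hosts the tasks on all strings. ∎

### 1.8 Proof of Corollary 7

By Proposition 2(a), the tasks are almost surely $2r$-separated. The claim on vv-WFAs is then Proposition 2(b), and $N_L/\sqrt m\to\infty$ is Theorem 3. If $L=m^{o(1)}$, Theorem 2 gives the matching upper bound $N_L\le m^{1/2+o(1)}$.

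Otherwise, there is $\gamma\in(0,1)$ such that $L\ge m^\gamma$ for infinitely many $m$. For these $m$, Theorem 5 applies with $k\ge m^{\gamma-o(1)}$. It gives $N_L\ge m^{(1+\gamma)/2-o(1)}$, so $N_L$ is not $m^{1/2+o(1)}$. ∎
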